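# Limits on the Attenuation of Stop-and-Go Waves by Nonlinear Adaptive Cruise Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines how fast the safe, string stable cruise controllers of Karafyllis, Theodosis and Papageorgiou absorb stop-and-go waves in a platoon of identical vehicles on an open road. Let $A_n$ be the long-run mean absolute acceleration of the $n$-th follower, in the worst case over allowable leader maneuvers and safe initial states. For every admissible gain function, an explicit formula gives $A_n$ up to a factor $O(\ln n)$. The exact order is $n^{-1/2}$ if the gain has a plateau, and $n^{-(m+1)/(2m)}$ if it has a single peak of order $m\ge1$. The conditions that ensure safety force every $C^2$ gain to have $A_n\ge c_0n^{-3/4}$, and a $C^\infty$ gain attains this order. A gain with a corner at its peak attains the order $1/n$, which no controller can improve while keeping speeds and spacings in fixed bounded ranges.

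## 1. Introduction

Adaptive cruise control (ACC) is expected to make traffic both safe and smooth. Smoothness is usually expressed by string stability, which requires that speed disturbances are not amplified along a platoon, see [11]. Karafyllis, Theodosis and Papageorgiou [7] constructed a family of nonlinear controllers that combine string stability with collision avoidance, speed limits and global stability. The family is parametrized by a gain function $g$, which shapes the fundamental diagram. Recent safe designs give $L_p$ string stability for all $p$ with a constant time gap [12], and link-wise string stability under input constraints [13].

These estimates have gain one, or arbitrarily close to one. A smaller gain is impossible, since a follower must reproduce a lasting change of speed. They therefore do not tell us how much stop-and-go motion reaches the $n$-th vehicle, or which $g$ removes it best.

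The question is related to the smoothing of scalar conservation laws. For a uniformly convex or concave flux, Oleinik's inequality [10] makes the variation per unit length decay like $1/t$. Follow-the-leader versions are proved in [5], [6] under assumptions that make the flux concave. However, no controller of [7] has a concave flux. For fluxes with polynomially degenerate inflection points, Cheng [4] and Marconi [8] bound the variation of the characteristic speed, and [8] bounds a fractional variation of the solution. The variation of the solution itself admits no such bound, see [3], [8]. In a platoon it is limited by the interplay of nonlinear steepening with the damping supplied by individual vehicles. We are not aware of earlier sharp estimates for this regime.

We study the worst-case long-run mean $A_n$ of $|\dot v_n|$ for identical double-integrator vehicles on an open road, and prove the following.

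1. For every controller of [7], the spacing policy determines $A_n$ through an explicit formula, up to a factor $O(\ln n)$.
2. If $g$ has a plateau, as in the example of [7], then $A_n\asymp n^{-1/2}$. If $g$ has a single peak of order $m\ge1$, in the sense of (4.1), then $A_n\asymp n^{-(m+1)/(2m)}$.
3. The best order for $C^2$ gains is exactly $n^{-3/4}$. The same lower bound holds for every $C^3$ predecessor-following law whose linearization is strictly string stable at an inflection point of its spacing policy.
4. Gains with a corner ($m=1$) attain the order $1/n$. This is optimal among all controllers that keep speeds and spacings in fixed bounded ranges, including centralized controllers with preview.

The main difficulty lies in the upper bounds, which must hold for arbitrary leaders. We trace each oscillation of the $n$-th vehicle back to the leader and bound from below the time that it occupies. The decomposition into oscillations and inequality (7.4) are discrete counterparts of the undulations and the length estimate of [8]. The tracing follows the lap-number principle for parabolic equations [9].

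Section 2 describes the problem. Section 3 gives the general formula, and Section 4 the exact rates. Section 5 treats controllers outside the family of [7]. Examples appear in Section 6, all proofs in Section 7, and conclusions in Section 8.

**Notation.**

* $\Re_+=[0,+\infty)$, $x^+=\max(x,0)$ and $\iota=\sqrt{-1}$. The Lebesgue measure of $I\subset\Re$ is $|I|$.
* $\langle f\rangle=\limsup_{T\to+\infty}T^{-1}\int_0^Tf(t)\,dt$.
* $c_0$ and $C$ are positive constants that may change from line to line. They may depend on the controller, but not on $n$ or on the solution. We write $x_n\asymp y_n$ if $c_0y_n\le x_n\le Cy_n$.

## 2. Motivation

Consider the platoon
$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=u_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $s_i$ is the spacing, $v_i$ the speed and $v_0$ the speed of the leader. The controllers of [7] are $u_i=F(s_i,v_{i-1},v_i)$ with
$$F(s,w,v)=(k-g(s))G(s)+g(s)w-kv,\qquad G(s)=\int_a^sg(l)\,dl.\tag{2.2}$$
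Here $\lambda>a>0$ and $k>g_{\max}>0$ are constants. The gain $g:\Re\to\Re_+$ is *admissible*, meaning that it is locally Lipschitz and
$$g=0\text{ on }[a,\lambda],\qquad 0<g\le g_{\max}\text{ on }(\lambda,+\infty),\qquad v_{\max}:=\int_a^{+\infty}g(l)\,dl<k(\lambda-a).\tag{2.3}$$

A leader is *allowable* if $v_0\in C^1(\Re_+)$, $0<v_0<v_{\max}$ and $\dot v_0\ge-kv_0$. A state is *safe* if $0<v_i<v_{\max}$ and $s_i>a+k^{-1}(v_i-v_{i-1})^+$ for all $i$.

We use the following facts from [7, Theorem 3, (3.8), (7.21)]. For an allowable leader and a safe initial state, the solution exists and is safe for all $t\ge0$. Moreover, for $i\ge1$ we have $|\dot v_i|<kv_{\max}$, and the errors $e_i=v_i-G(s_i)$ satisfy
$$\dot e_i=-(k-g(s_i))e_i.\tag{2.4}$$

The *spacing policy* $S:(0,v_{\max})\to(\lambda,+\infty)$ is the inverse of $G$. It is of class $C^1$, with $S'=1/g(S)\ge1/g_{\max}$. Our performance measure is
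$$A_n=\sup\big\{\langle|\dot v_n|\rangle:\ \text{allowable leaders, safe initial states}\big\}.$$
It is closely tied to energy use: the mean kinetic energy shed per unit mass and time is $\langle v_n(-\dot v_n)^+\rangle=\frac12\langle v_n|\dot v_n|\rangle$.

For comparison, consider exact tracking of a constant time gap $\tau$, as achieved by the controller of [12] with identical vehicles and zero initial spacing errors. Then $\tau\dot v_i=v_{i-1}-v_i$. A speed oscillation of unit amplitude and frequency $\omega$ gives vehicle $n$ an acceleration of amplitude $\omega(1+\tau^2\omega^2)^{-n/2}$. Each fixed frequency is damped exponentially, but the worst one leaves an acceleration of order $n^{-1/2}$. We ask how far a nonlinear policy can improve on this.

## 3. Attenuation and Spacing Policy

For an interval $I=[c,c+h]\subset(0,v_{\max})$ with $h>0$, define
$$\Delta(I)=S(c+h)-S(c),\qquad \delta(I)=\max_{0\le w\le h}\Big|S(c+w)-S(c)-\frac wh\Delta(I)\Big|.$$
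Thus $\delta(I)$ is the distance of the policy from its chord. Set
$$\Lambda_n=\sup_I\frac{|I|^2}{\sqrt n\,\Delta(I)+n\,\delta(I)}.\tag{3.1}$$

**Theorem 1 (Attenuation for an Arbitrary Gain):** *For every admissible gain and every $n\ge3$,*
$$\frac{\Lambda_n}{300}\le A_n\le1152\,\Lambda_n\ln n+\frac{32\,g_{\max}v_{\max}}n.\tag{3.2}$$

Since $\Lambda_n\ge\Lambda_1/n$, the two sides differ by a factor $O(\ln n)$. The term $\sqrt n\,\Delta(I)$ represents the damping that a constant time gap already provides. The term $n\,\delta(I)$ is due to curvature. The worst leader oscillates in a range of speeds where both effects are weak.

## 4. Exact Rates

We say that $g$ has a *single peak of order $m\ge1$* if there exist $v^\circ\in(0,v_{\max})$ and $\kappa>0$ such that $S$ is $C^2$ away from $v^\circ$ and
$$\begin{aligned}&\operatorname{sgn}(v-v^\circ)\,S''(v)\ge\kappa|v-v^\circ|^{m-1}&&\text{for all }v\ne v^\circ,\\&S''(v)=O(|v-v^\circ|^{m-1})&&\text{as }v\to v^\circ.\end{aligned}\tag{4.1}$$
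Since $S''(G(s))=-g'(s)/g(s)^3$, such a gain increases up to $S(v^\circ)$ and decreases afterwards. A quadratic maximum corresponds to $m=2$ and a corner to $m=1$.

**Theorem 2 (Exact Rates):** *Let $g$ be admissible. The following hold for $n\ge3$.*

*(i) $c_0n^{-1}\le A_n\le Cn^{-1/2}$.*

*(ii) If $g$ is constant on an interval of positive length in $(\lambda,+\infty)$, then $A_n\asymp n^{-1/2}$.*

*(iii) If $g$ is $C^2$ on $(\lambda,+\infty)$, then $A_n\ge c_0n^{-3/4}$.*

*(iv) If $g$ has a single peak of order $m\ge1$, then $A_n\asymp n^{-(m+1)/(2m)}$.*

The obstruction in (iii) comes from the safety conditions (2.3). The gain vanishes at short distances to avoid collisions, and it is integrable to enforce the speed limit. It therefore has a local maximum, near which a smooth policy is almost affine. By (iv) and the examples of Section 6, the exponent $3/4$ is attained by a smooth gain, and a corner removes the obstruction.

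**Remark:** Corners are permitted by (2.3), so the open-road guarantees of [7] on safety, string stability and global asymptotic stability remain valid. Local exponential stability also persists. Indeed, $F=g(s)(w-G(s))+k(G(s)-v)$ is differentiable at every equilibrium, with the Hurwitz Jacobian computed in [7].

**Remark:** In the proof of the lower bound in (3.2), one leader serves for all the vehicles $1,\dots,n$. Hence the worst-case total $\sum_{i\le n}\langle|\dot v_i|\rangle$ has order $n^{1/2}$ for a plateau and $n^{1/4}$ for $m=2$, while it is $O(\ln n)$ for $m=1$.

## 5. Limits for Other Controllers

The exponent $3/4$ is not tied to the special form (2.2).

**Theorem 3 (Smooth Predecessor-Following Laws):** *Let $s^*>a$ and $v^*\in(0,v_{\max})$. Let $F$ be any function that is $C^3$ near $(s^*,v^*,v^*)$ and vanishes there. Suppose that its derivatives $\alpha=F_s$, $\beta=F_w$, $\gamma=-F_v$ at this point satisfy*
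$$\alpha>0,\qquad\gamma>0,\qquad\gamma^2>\beta^2+2\alpha.\tag{5.1}$$
*Suppose also that the local policy defined by $F(S(v),v,v)=0$, $S(v^*)=s^*$, has $S''(v^*)=0$. Then, for all large $n$, system (2.1) with $u_i=F(s_i,v_{i-1},v_i)$ has a safe periodic solution with an allowable leader and $\langle|\dot v_n|\rangle\ge c_0n^{-3/4}$.*

Condition (5.1) is the strict form of the usual linear $L_2$ string stability condition. The next, elementary, result makes no assumption on how the accelerations are chosen.

**Theorem 4 (Arbitrary Controllers):** *Let $I=[c,c+h]\subset(0,v_{\max})$, $W>0$ and $n\ge h/(8kW)$. There is an allowable leader with values in $I$ such that every solution of (2.1) with $0\le v_i\le v_{\max}$ and $a\le s_i\le a+W$, for all $i$ and $t$, satisfies*
$$\langle|\dot v_n|\rangle\ge\frac{h^2}{128\,nW}.$$

The controllers (2.2), started at equilibrium, meet these constraints with $W=S(c+h)-a$. Thus communication and preview cannot improve the order attained by a gain with a corner.

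## 6. Illustrative Examples

**Example 1.** The gain used in the simulations of [7, (6.1)] rises linearly, stays at $g_{\max}$ on an interval, and then decays exponentially. By Theorem 2(ii), $A_n\asymp n^{-1/2}$. In the worst case it has the same order as a constant time gap.

**Example 2.** Remove the plateau and rescale. With $x=(s-\lambda)/b$, let
$$g(s)=g_{\max}\min(x,e^{1-x})\ \text{ for }s>\lambda,\qquad b=\frac{2v_{\max}}{3g_{\max}},$$
and let $g=0$ otherwise. Then (4.1) holds with $m=1$ and $\kappa=1/(bg_{\max}^2)$. Hence $A_n\asymp1/n$, with $a,\lambda,k,g_{\max},v_{\max}$ unchanged. The fundamental diagram does change, and the comparison with Example 1 concerns large $n$.

**Example 3.** For $m\ge1$, let $g(s)=g_{\max}\exp(-|x-1/x|^m)$ for $s>\lambda$, with $b$ chosen to give the prescribed speed limit. Then
$$S''(G(s))=\frac{m(1+x^{-2})\,|x-1/x|^{m-1}\operatorname{sgn}(x-1)}{b\,g(s)^2}.$$
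With $v^\circ=G(\lambda+b)$ we have $|G(s)-v^\circ|\le bg_{\max}|x-1/x|$, and the two sides are comparable near $x=1$. So (4.1) holds, and every decay exponent in $(1/2,1]$ occurs. For $m=2$ the gain is $C^\infty$ and $A_n\asymp n^{-3/4}$.

**Example 4.** Let $F=\mu(G(s)-v)$ be the optimal velocity law [1], with a smooth S-shaped $G$ whose inflection point is $s^*>a$. Theorem 3 applies whenever $\mu>2G'(s^*)>0$.

## 7. Proofs of Main Results

Throughout this section, $V=v_{\max}$. The first lemma supplies the lower bounds in Theorems 1 and 4.

**Lemma 1:** *Let $[c,c+h]\subset(0,V)$ and $0<\omega\le k$. The leader $v_0=c+\frac{3h}4+\frac h4\sin\omega t$ is allowable. Suppose that a corresponding solution of (2.1) has bounded speeds and satisfies $|s_i-b-\tau v_i|\le d$ for all $i,t$, where $b,\tau,d$ are constants. Then*
$$\langle|\dot v_i|\rangle\ge\omega\Big(\frac h8(1+\omega^2\tau^2)^{-n/2}-n\omega d\Big),\qquad i=1,\dots,n.$$

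**Proof:** The leader is allowable because $\dot v_0\ge-kh/4\ge-kv_0$. Put $\varepsilon_i=s_i-b-\tau v_i$. Choose a sequence $T\to+\infty$ along which
$$\hat f=\lim\frac1T\int_0^Tf(t)e^{-\iota\omega t}dt$$
exists for all the bounded functions $f=v_i,\varepsilon_i$. Integration by parts shows that the corresponding coefficient of $\dot f$ is $\iota\omega\hat f$. Therefore $\langle|\dot v_i|\rangle\ge\omega|\hat v_i|$, and (2.1) gives
$$(1+\iota\omega\tau)\hat v_i=\hat v_{i-1}-\iota\omega\hat\varepsilon_i.$$
The claim follows by iteration, since $|\hat v_0|=h/8$ and $|\hat\varepsilon_i|\le d$. ◁

For the upper bounds, fix $v^\circ\in(0,V)$. When (4.1) is assumed, we take the value given there. A *chain* is a family $y_0,\dots,y_n\in C^1(\Re_+;(0,V))$ with all $y_i(0)=v^\circ$ and
$$\frac d{dt}S(y_i)=y_{i-1}-y_i,\qquad i=1,\dots,n.\tag{7.1}$$
In particular, $\dot y_i$ has the sign of $y_{i-1}-y_i$.

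**Lemma 2:** *Let $n\ge2$. For every solution of (2.1), (2.2) with an allowable leader and a safe initial state, there is a chain with $\langle|\dot v_n|\rangle\le\langle|\dot y_n|\rangle$.*

**Proof:** Choose $y_0$ with $y_0(0)=v^\circ$ and $y_0=v_0$ for $t\ge1$. Solve $\dot{\bar s}_i=y_{i-1}-G(\bar s_i)$ with $\bar s_i(0)=S(v^\circ)$, and put $y_i=G(\bar s_i)$. By scalar comparison, $y_i(t)\in y_0([0,t])$, so this is a chain. Since $G$ is non-decreasing,
$$\frac d{dt}|s_i-\bar s_i|\le|v_{i-1}-y_{i-1}|+|e_i|-|G(s_i)-y_i|\quad\text{a.e.}$$
By (2.4), $e_i$ and $\dot e_i$ are integrable. Induction on $i$ now shows that $G(s_i)-y_i$ and $v_i-y_i$ are integrable. The function $G(s_n)-y_n$ is also Lipschitz, so it tends to zero.

Divide $\Re_+$ into intervals of length $\epsilon$. The function $\dot s_n$ has Lipschitz constant $2kV$. On each interval, either $\dot s_n$ has no zero and $G(s_n)$ is monotone, or the variation of $G(s_n)$ is at most $2kVg_{\max}\epsilon^2$. In the first case, the variation exceeds that of $y_n$ by at most an amount that tends to zero with time. Hence
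$$\langle|\dot v_n|\rangle=\Big\langle\Big|\frac d{dt}G(s_n)\Big|\Big\rangle\le\langle|\dot y_n|\rangle+2kVg_{\max}\epsilon.$$
Let $\epsilon\to0$. ◁

Now fix a chain and a horizon $T>0$. A *hump* of $y_i$ at *level* $c\ge v^\circ$ is a connected component of $\{t:y_i(t)>c\}$ that is contained in $(0,T)$. Its *height* is the maximum of $y_i-c$ on it. At both endpoints of a hump, $y_i=c$.

Given a hump $\Omega_n$ of $y_n$ with level $c$ and height $h$, define recursively $\Omega_{i-1}$ as the union of those components of $\{y_{i-1}>c\}$ that meet $\Omega_i$. Put
$$z_i=(y_i-c)\mathbf 1_{\Omega_i},\qquad H_i=\sup z_i,\qquad\ell_i=|\Omega_i|,\qquad I_i=[c,c+H_i].$$

**Lemma 3:** *(a) Each $\Omega_i$ is a union of humps. Two disjoint humps of $y_n$, at equal or different levels, have disjoint sets $\Omega_i$ for every $i$.*

*(b) We have*
$$V>H_0\ge H_1\ge\dots\ge H_n=h,\tag{7.2}$$
*and, for $0\le j<l\le n$,*
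$$\Delta(I_l)^2\sum_{i=j+1}^l\frac1{\ell_i}\le H_j^2\ell_j,\tag{7.3}$$
$$(l-j)\,\delta(I_l)\le2H_j\ell_j.\tag{7.4}$$

**Proof:** (a) At a finite right endpoint of a component of $\{y_i>c\}$ we have $\dot y_i\le0$, and hence $y_{i-1}\le c$. A component of $\{y_{i-1}>c\}$ contains no such endpoint. It therefore meets at most one component of $\{y_i>c\}$, and ends no later than that component. This proves the first claim.

Now let $\Omega_i,\Omega_i'$ be disjoint, with levels $c\le c'$. Suppose that components $K$ of $\Omega_{i-1}$ and $K'$ of $\Omega'_{i-1}$ intersect. Then $K'\subset K$. By construction, $K$ meets a component $L$ of $\Omega_i$, and $K'$ meets a component $L'$ of $\Omega_i'$. The component of $\{y_i>c\}$ containing $L'$ meets $K$, so it equals $L$. Thus $L'\subset L$, a contradiction.

(b) Put $\Phi(w)=S(c+w)-S(c)$. The functions $z_i$ and $\phi_i=\Phi(z_i)$ are Lipschitz on $[0,T]$ and vanish at both ends. On $\Omega_i$ we have $z_{i-1}=(y_{i-1}-c)^+$. Outside $\Omega_i$ we have $\dot\phi_i=0$ a.e. Hence (7.1) gives
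$$\dot\phi_i\le z_{i-1}-z_i\quad\text{a.e. on }[0,T].\tag{7.5}$$
We also use the following observation:
$$z_i(t')<H\le z_i(t),\ \ t'<t\quad\Longrightarrow\quad z_{i-1}\ge H\text{ somewhere in }(t',t].\tag{7.6}$$
Indeed, the first time after $t'$ at which $z_i=H$ lies in $\Omega_i$, and $\dot y_i\ge0$ there. Taking $t'=0$ gives (7.2).

*Proof of (7.3).* By (7.5),
$$z_{i-1}^2-z_i^2=2z_i(z_{i-1}-z_i)+(z_{i-1}-z_i)^2\ge2z_i\dot\phi_i+(\dot\phi_i^+)^2.$$
The integral of $z_i\dot\phi_i=\Phi^{-1}(\phi_i)\dot\phi_i$ over $[0,T]$ is zero. Also $\int_{\Omega_i}\dot\phi_i^+\ge\Phi(H_i)\ge\Delta(I_l)$ for $i\le l$. The Cauchy–Schwarz inequality gives
$$\int_0^Tz_{i-1}^2-\int_0^Tz_i^2\ge\frac{\Delta(I_l)^2}{\ell_i}.$$
Sum over $i=j+1,\dots,l$ and use $\int_0^Tz_j^2\le H_j^2\ell_j$.

*Proof of (7.4).* Choose $t_l$ with $z_l(t_l)=H_l$, and fix $w\in(0,H_l)$. Put $\beta_l=t_l$ and $\alpha_l=\max\{t\le t_l:z_l(t)\le w\}$. For $i=l,\dots,j+1$ define
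$$\begin{aligned}t_{i-1}&=\max\{t\le t_i:z_{i-1}(t)\ge H_l\},\\ \alpha_{i-1}&=\max\{t\le\alpha_i:z_{i-1}(t)\le w\},\\ \beta_{i-1}&=\max\{t\le\beta_i:z_{i-1}(t)\ge w\}.\end{aligned}$$
By induction, these times exist and $\alpha_i<t_i\le\beta_i$. Indeed, $\alpha_{i-1}$ exists because $z_{i-1}(0)=0$. Next, (7.6) gives $t_{i-1}>\alpha_i\ge\alpha_{i-1}$. Finally, $t_{i-1}$ belongs to the set defining $\beta_{i-1}$. Notice that the times $t_i$ do not depend on $w$.

Integrate (7.5) over $[0,\beta_i]$ and use $z_{i-1}\le w$ on $(\beta_{i-1},\beta_i)$:
$$\Phi(w)\le\int_0^{\beta_{i-1}}z_{i-1}-\int_0^{\beta_i}z_i+w(\beta_i-\beta_{i-1}).$$
Summing and using $\beta_j\ge t_j$, we get $(l-j)\Phi(w)\le H_j\ell_j+w(t_l-t_j)$.

Next integrate (7.5) over $[\alpha_i,T]$ and use $z_{i-1}\ge w$ on $(\alpha_{i-1},\alpha_i)$:
$$-\Phi(w)\le\int_{\alpha_{i-1}}^Tz_{i-1}-\int_{\alpha_i}^Tz_i-w(\alpha_i-\alpha_{i-1}).$$
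Since $\int_{\alpha_l}^Tz_l\ge w(t_l-\alpha_l)$ and $\alpha_j<t_j$, summation gives $-(l-j)\Phi(w)\le H_j\ell_j-w(t_l-t_j)$.

Thus, on $[0,H_l]$, the function $(l-j)\Phi$ is within $H_j\ell_j$ of the linear function $w\mapsto w(t_l-t_j)$. It is therefore within $2H_j\ell_j$ of its own chord. ◁

Define the *width* of the hump $\Omega_n$ as $\ell=\frac2{n+1}\sum_{i=0}^n\ell_i$. By Lemma 3(a),
$$\text{the widths of pairwise disjoint humps of }y_n\text{ sum to at most }2T.\tag{7.7}$$
We next bound the width from below, in terms of any pair $B>0$, $p\ge1/2$ such that
$$\sqrt n\,\Delta(I)+n\,\delta(I)\ge B|I|^{1+p}\quad\text{for all }I.\tag{7.8}$$

**Lemma 4:** *Let $n\ge3$. A hump of $y_n$ with height $h$ has width $\ell\ge g_{\max}^{-1}\sqrt{h/V}$. If $h\ge4V/n^2$ and (7.8) holds, then also $\ell\ge Bh^p/72$.*

**Proof:** Let $i_0<\dots<i_M$ be the indices with $\ell_i\le\ell$. By the definition of $\ell$, we have $M+1>(n+1)/2$, so $M\ge2$. Put $\eta_q=H_{i_q}\in[h,V)$. For $q'<q$, $r=q-q'$ and $I=[c,c+\eta_q]$, Lemma 3(b) gives
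$$\sqrt r\,\Delta(I)\le\ell\eta_{q'},\qquad r\,\delta(I)\le2\ell\eta_{q'}.\tag{7.9}$$
Since $\Delta(I)\ge\eta_q/g_{\max}$, two applications with $r=1$ give $h\le\eta_2\le(g_{\max}\ell)^2V$. This is the first claim.

For the second, choose $q$ to maximize $(q+1)^2\eta_q$. Since $(M+1)^2\eta_M>V>\eta_0$, we have $q\ge1$. Take $q'=\lfloor q/2\rfloor$. Then $\eta_{q'}\le4\eta_q$ and $(q+1)/3\le r\le n$. By (7.8) and (7.9),
$$\frac{q+1}{3n}B\eta_q^{1+p}\le\sqrt r\,\Delta(I)+r\,\delta(I)\le12\,\ell\eta_q.$$
Maximality and $2p\ge1$ imply $(q+1)\eta_q^p\ge(M+1)h^p\ge nh^p/2$. Hence $12\ell\ge Bh^p/6$. ◁

**Lemma 5:** *Let $n\ge3$, and let $P$ be a finite non-empty set of pairs $(B,p)$ as in (7.8). Then*
$$A_n\le\frac{32\,g_{\max}V}n+576\int_{4V/n^2}^V\ \min_{(B,p)\in P}\frac1{Bh^p}\,dh.\tag{7.10}$$

**Proof:** Let $N_1(c)$ be the number of humps of $y_n$ at level $c$, and $N_2(h)$ the number with height exactly $h$. By Sard's theorem, almost every $c>v^\circ$ is a regular value of $y_n$. Such a value is taken at most $2N_1(c)+1$ times in $[0,T]$. By the one-dimensional area formula, the variation of $\max(y_n,v^\circ)$ on $[0,T]$ is at most $V+2\int_{v^\circ}^VN_1$.

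Call the first maximum point of a hump its *summit*. Raising the level to a nearby rational number preserves the summit, so there are countably many summits. The levels $c$ of the humps with a given summit $t$ form an interval, and their heights are $y_n(t)-c$. Summing the lengths of these intervals gives $\int_{v^\circ}^VN_1=\int_0^VN_2$.

Two distinct humps that intersect are nested, and the inner one has strictly smaller height. So distinct humps of equal height are disjoint. By (7.7) and Lemma 4,
$$N_2(h)\le2Tg_{\max}\sqrt{V/h}\ \text{ for all }h,\qquad N_2(h)\le\frac{144\,T}{Bh^p}\ \text{ for }h\ge\frac{4V}{n^2}.$$
The first bound integrates to $8Tg_{\max}V/n$ over $(0,4V/n^2)$. Dividing by $T$ and letting $T\to+\infty$, we bound the mean variation of $\max(y_n,v^\circ)$ by half of the right side of (7.10).

The functions $V-y_i$ form a chain for the reflected policy $v\mapsto-S(V-v)$, starting from $V-v^\circ$. The arguments on humps use only $S\in C^1$, $S'\ge1/g_{\max}$ and (7.8), and reflection preserves all three. So the same bound holds for $\min(y_n,v^\circ)$. Add the two bounds and apply Lemma 2. ◁

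**Proof of Theorem 1:** The pair $(B,p)=(1/\Lambda_n,1)$ satisfies (7.8), so Lemma 5 gives the upper bound.

For the lower bound, fix $I=[c,c+h]$ and use the leader of Lemma 1 with
$$\omega=\frac h{16(\sqrt n\,\Delta(I)+n\,\delta(I))}\le\frac{g_{\max}}{16}<k.$$
Start the platoon at the equilibrium with speed $v_0(0)$. By (2.4), $v_i=G(s_i)$ for all time, and scalar comparison keeps $v_i$ in $I$. Hence Lemma 1 applies with $\tau=\Delta(I)/h$ and $d=\delta(I)$. We have $(1+\omega^2\tau^2)^{-n/2}\ge1-1/512$ and $n\omega d\le h/16$. Thus $\langle|\dot v_i|\rangle\ge\omega h/17$ for all $i=1,\dots,n$. Take the supremum over $I$. ◁

**Proof of Theorem 2:** (i) The lower bound follows from Theorem 1 and $\Lambda_n\ge\Lambda_1/n$. For the upper bound, use Lemma 5 with $p=1/2$ and $B=\sqrt n/(g_{\max}\sqrt V)$.

(ii) There is a fixed interval with $\delta(I)=0$, so $\Lambda_n\ge c_0n^{-1/2}$.

(iii) The gain vanishes at $\lambda$, is positive afterwards and is integrable. It therefore has a local maximum at some $s^*>\lambda$. The policy is $C^3$, and $S''(v^*)=0$ for $v^*=G(s^*)$. For small $h$, the interval $I=[v^*,v^*+h]$ has $\Delta(I)\le Ch$ and $\delta(I)\le Ch^3$. Taking $h$ proportional to $n^{-1/4}$ gives $\Lambda_n\ge c_0n^{-3/4}$.

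(iv) Put $h_n=n^{-1/(2m)}$. For small $h$, the interval $I=[v^\circ,v^\circ+h]$ has $\Delta(I)\le Ch$ and $\delta(I)\le Ch^{m+1}$. Taking $h$ proportional to $h_n$ gives the lower bound.

Conversely, every interval $I$ of length $h$ has an end quarter at distance at least $h/4$ from $v^\circ$. By (4.1), the second difference of $S$ with step $h/8$ on that quarter has modulus at least $\kappa(h/4)^{m-1}(h/8)^2$. Its modulus is also at most $4\delta(I)$. Therefore
$$\delta(I)\ge c_0|I|^{m+1}\quad\text{for all }I.\tag{7.11}$$

*Case $m>1$.* By (7.11),
$$\sqrt n\,\Delta(I)+n\,\delta(I)\ge c_0\sqrt n\,|I|\big(1+(|I|/h_n)^m\big).$$
So (7.8) holds with $B=c_0\sqrt n\,h_n^{-p}$ for both $p=1/2$ and $p=m$. Lemma 5 gives
$$A_n\le\frac Cn+\frac{Ch_n}{\sqrt n}\int_0^{+\infty}\min(x^{-1/2},x^{-m})\,dx\le Cn^{-(m+1)/(2m)}.$$

*Case $m=1$.* Here Lemma 5 would lose a logarithm, so we combine Lemma 4 with an Oleinik-type argument. We may assume $n\ge5$. Fix a chain and a horizon $T$, and put $j=\lceil n/2\rceil$.

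Apply Lemma 4 with $j$ in place of $n$. By (7.11), we may take $p=1$ and $B=c_0j$. A hump of $y_j$ with $h\ge4V/j^2$ then has $h\le C\ell/j$. A lower hump has $h=\sqrt h\sqrt h\le2Vg_{\max}\ell/j$. The humps at level $v^\circ$ are disjoint, so (7.7) shows that
$$\text{the heights of the humps of }y_j\text{ at level }v^\circ\text{ sum to at most }CT/n.\tag{7.12}$$

For $j\le i\le n$, set $U_i=\max(g_{\max}V,2/\kappa)/(i-j+1)$. Then
$$\dot y_j\le U_j,\qquad U_i+\kappa U_i^2\ge U_{i-1}\ \ (i>j),\qquad U_n\le C/n.$$
Call a time *$i$-steep* if at that time either $\dot y_i>U_i$, or both $\dot y_i>0$ and $y_i<v^\circ$.

A *fast rise* is a component of $\{t\in[0,T]:\dot y_n\ge0\}$ on which $\max\dot y_n>U_n$ and $\max y_n>v^\circ$. By uniform continuity of $\dot y_n$, there are finitely many. Let $Y_1,\dots,Y_{N+1}$ be the maxima of $y_n$ on them, in order of time. The function $\max(y_n,v^\circ)$ starts at its minimum, so its variation on $[0,T]$ is at most twice its positive variation. Hence this variation is at most
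$$2\Big(U_nT+V+\sum_{r=1}^N(Y_r-v^\circ)\Big),\tag{7.13}$$
where the sum is empty if there are fewer than two fast rises.

Suppose $N\ge1$ and fix numbers $\theta_r\in(v^\circ,Y_r)$. We claim that for each $i=n,\dots,j$ there are times
$$0=b_0<t_1<b_1<\dots<t_N<b_N<t_{N+1}\le T$$
such that every $t_r$ is $i$-steep, while $\dot y_i(b_r)<0$ and $y_i(b_r)>\theta_r$ for $r=1,\dots,N$.

For $i=n$, take $t_r$ in the $r$-th fast rise and $b_r$ just after it. To pass from $i>j$ to $i-1$, we replace each positive time by one lying strictly between it and its predecessor in the old list. This preserves the order. Recall that $\dot y_i(0)=0$.

* *Replacing $b_r$.* Let $\xi\in(t_r,b_r)$ be the last zero of $\dot y_i$ before $b_r$. Then $y_{i-1}(\xi)=y_i(\xi)>\theta_r$, and $y_{i-1}<y_i<y_{i-1}(\xi)$ on $(\xi,b_r]$. So there are times just after $\xi$ with $\dot y_{i-1}<0$ and $y_{i-1}>\theta_r$.

* *Replacing $t_r$, when some $t\in(b_{r-1},t_r]$ has $\dot y_i>0$ and $y_i<v^\circ$.* Let $\xi\ge b_{r-1}$ be the last zero of $\dot y_i$ before $t$. Then $y_{i-1}(\xi)=y_i(\xi)<v^\circ$, and $y_{i-1}>y_i>y_{i-1}(\xi)$ on $(\xi,t]$. So there are times just after $\xi$ with $\dot y_{i-1}>0$ and $y_{i-1}<v^\circ$.

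* *Replacing $t_r$ otherwise.* Now $\dot y_i(t_r)>U_i$. Let $\xi\in(b_{r-1},t_r)$ be the last time before $t_r$ with $\dot y_i=U_i$. Then $y_i(\xi)\ge v^\circ$, so $y_i>v^\circ$ on $(\xi,t_r]$ and $y_i$ is $C^2$ there. At some point of $(\xi,t_r)$ we have $\ddot y_i>0$. Differentiating (7.1) at that point gives
$$\dot y_{i-1}=\dot y_i+S''(y_i)\dot y_i^2+S'(y_i)\ddot y_i>U_i+\kappa U_i^2\ge U_{i-1}.$$

This proves the claim. At a $j$-steep time we must have $y_j<v^\circ$. Hence, for $i=j$, the times $b_1,\dots,b_N$ lie in distinct humps of $y_j$ at level $v^\circ$, with heights exceeding $\theta_r-v^\circ$. By (7.12), letting $\theta_r\to Y_r$, the sum in (7.13) is at most $CT/n$.

The mean variation of $\max(y_n,v^\circ)$ is therefore at most $C/n$. Reflection preserves (4.1) and gives the same bound for $\min(y_n,v^\circ)$. Lemma 2 yields $A_n\le C/n$. ◁

**Proof of Theorem 3:** Put $\sigma_i=s_i-s^*$, $\nu_i=v_i-v^*$, $\tau=S'(v^*)=(\gamma-\beta)/\alpha$ and $d_i=(\nu_{i-1}-\nu_i,\ \sigma_i-\tau\nu_i)$. The system becomes
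$$\dot\sigma_i=\nu_{i-1}-\nu_i,\qquad\dot\nu_i=\alpha\sigma_i+\beta\nu_{i-1}-\gamma\nu_i+f_i,\tag{7.14}$$
with $f_i=R(\nu_i,d_i)$. Here $R$ is $C^3$ near the origin, with $R(0)=0$ and $\nabla R(0)=0$. Since $S''(v^*)=0$, we also have $R(\nu,0)=O(|\nu|^3)$. Thus, near the origin,
$$|R_\nu|\le C(\nu^2+|d|),\qquad|R_d|\le C(|\nu|+|d|).$$

Let $\omega=n^{-1/2}$. For $2\pi/\omega$-periodic $H^1$ functions, put $\|f\|^2=\langle|f|^2\rangle+\omega^{-2}\langle|\dot f|^2\rangle$. Then $\sup|f|\le C\|f\|$ uniformly in $n$. For small arguments, the chain rule gives
$$\|R(\nu,d)\|\le C\big(\|\nu\|^3+\|\nu\|\|d\|+\|d\|^2\big).\tag{7.15}$$

Take $\nu_0=\epsilon n^{-1/4}\sin\omega t$ with $\epsilon\in(0,1)$. The constants below do not depend on $\epsilon$. Regard the $f_i$ as given periodic functions with $\|f_i\|\le\rho:=\epsilon^2n^{-3/4}$. The linear system (7.14) is Hurwitz. With $z$ the Laplace variable and $\chi=z^2+\gamma z+\alpha$, its periodic solution satisfies
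$$\nu_i=K\nu_{i-1}+\frac z\chi f_i,\qquad K=\frac{\alpha+\beta z}\chi,$$
$$d_i=\frac z\chi\big(z+\gamma-\beta,\ 1-\tau\beta\big)\nu_{i-1}-\frac1\chi\big(z,\ 1+\tau z\big)f_i.$$

On the axis $z=\iota\xi$, put $\zeta=\min(1,|\xi|)$. By (5.1),
$$1-|K|^2=\frac{\xi^2(\xi^2+\gamma^2-\beta^2-2\alpha)}{|\chi|^2}$$
lies between $c_0\zeta^2$ and $C\zeta^2$. Hence $\zeta^r|K|^l\le C(1+l)^{-r/2}$ for $r=1,2$ and $l\ge0$. The multiplier $z/\chi$ and the multiplier from $\nu_{i-1}$ to $d_i$ are $O(\zeta)$. The multiplier from $f_i$ to $d_i$ is bounded. Iteration and Parseval's identity give, for $i\le n$,
$$\|\nu_i-K^i\nu_0\|\le C\rho\sqrt n=C\epsilon^2n^{-1/4},\qquad\|d_i\|\le C(\omega\|\nu_0\|+\rho\ln n)\le C\epsilon n^{-3/4}\ln n.\tag{7.16}$$
By (7.15),
$$\|R(\nu_i,d_i)\|\le C\epsilon^3n^{-3/4}+C\epsilon^2n^{-1}\ln n\le\rho,$$
provided that $\epsilon$ is small and $n$ is large.

The set $\{(f_1,\dots,f_n):\|f_i\|\le\rho\}$ is convex and compact in the uniform norm. The map $(f_i)\mapsto(R(\nu_i,d_i))$ sends it continuously into itself. Schauder's fixed point theorem [2] gives a periodic solution of the nonlinear system. All its deviations are $O(n^{-1/4})$, so for large $n$ it is safe and its leader is allowable.

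Finally, $|K(\iota\omega)|^n\ge(1-C/n)^{n/2}\ge c_0$. For small fixed $\epsilon$, (7.16) shows that $\nu_n$ varies by at least $c_0\epsilon n^{-1/4}$ in each period of length $2\pi\sqrt n$. ◁

**Proof of Theorem 4:** Apply Lemma 1 with $\tau=0$, $b=a+W/2$, $d=W/2$ and $\omega=h/(8nW)$. ◁

## 8. Concluding Remarks

The controllers of [7] share the same safety and string stability guarantees, but their worst-case mean accelerations range in order from $n^{-1/2}$ to $n^{-1}$. The best order for $C^2$ gains is $n^{-3/4}$. A single peak with a corner attains the order $1/n$, which is optimal when speeds and spacings stay in fixed bounded ranges. We do not know whether the logarithm in Theorem 1 is needed for some gain with many peaks, and we have not optimized the constants. Delays, heterogeneous vehicles and peak decelerations are not covered.
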